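\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Pub}{\mathsf{OPT}^{\mathsf{public}}}
\newcommand{\Pers}{\mathsf{OPT}^{\mathsf{persuasive}}}
\newcommand{\Mm}{\mathsf{OPT}^{\mathsf{maxmin}}}

\title{How Many Leaks Make Private Persuasion Public?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In leakage-robust Bayesian persuasion \cite{HQY}, a sender signals privately to $n$
receivers, each of whom may also see $k$ of the other signals. Existing bounds measure
what the sender loses relative to private persuasion. We ask how much she still gains
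over \emph{public} persuasion. We work in the model of \cite{HQY} (two states, two
actions, no externalities, receivers ordered by skepticism) and prove the following
for every monotone supermodular sender utility $V$, whose maximum we denote by $V(N)$.
\begin{itemize}
\item[-] A $k$-worst-case persuasive scheme beats the best public scheme by at most
$2^{-(k+1)/2}V(N)$, regardless of $n$. Some instances have a gap of
$\Omega(0.522^k)V(N)$. If $V$ is integer-valued, the gap is \emph{exactly zero} once
$k\ge4\lceil\log_2V(N)\rceil+1$. For a sender who counts adopters, the worst-case
threshold for exact equality is $\Theta(\log n)$ leaks.
\item[-] The gap still decays exponentially if the sender uses arbitrary signal
alphabets and gives up persuasiveness, provided that the leaks are chosen adversarially
after the signals are drawn. For such schemes, exact equality can take $n-1$ leaks.
\end{itemize}
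Exponential decay fails for submodular utilities, and it fails with three states and
unordered receivers. The supermodular upper bounds turn a robust scheme into a public
one by running a randomized search on its signals and publishing the transcript.
\end{abstract}

\section{Introduction}

A seller who knows the quality of her product can influence buyers by choosing what to
disclose \cite{KG}. She can do better if she addresses each buyer separately
\cite{AB,DX}, since the evidence needed for a skeptic can then be withheld from an
enthusiast. But buyers compare notes. To model this, Haghtalab, Qiao and Yang \cite{HQY}
call a scheme \emph{$k$-worst-case persuasive} if every receiver who is told to adopt
still does so after seeing any $k$ other recommendations. The optimal values
$\Pers_k$ decrease from the private optimum at $k=0$ to the public optimum $\Pub$ at
$k=n-1$.

The results of \cite{HQY} locate $\Pers_k$ relative to the top of this hierarchy. A
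sender who expects leaks, however, cannot have the private optimum. Her alternative is
a public announcement, which needs no private channels and is immune to leaks. What
matters for her decision is therefore
\[
\Pers_k-\Pub,
\]
which we call the \emph{residual value of privacy}. Little is known about it. There is
one supermodular family of instances in which $\log_2n$ leaks bring $\Pers_k$ within a
constant factor of $\Pub$ \cite[Theorem~4.3]{HQY}. That argument relies on
exponentially growing utilities, and a constant factor leaves room for privacy to be
very valuable. For a sender who simply counts adopters, we know of no earlier bound
below $k=n-1$ on the point where the hierarchy reaches its bottom.

In this paper, we ask how many leaks make private persuasion no better than public
persuasion \emph{in every instance}. For supermodular utilities, we determine this
number up to a constant factor, whether the comparison is additive, multiplicative or
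exact.

\subsection{Demonstrative Examples}

\paragraph{Privacy can survive a leak.}
Consider five buyers and a seller who earns one unit per sale. Buyer $j$ purchases if
what he observes is at least $j$ times as likely under a good product as under a bad
one. Suppose the product is almost surely bad, so that only the sales in the bad state
matter. A public message that convinces $[j]=\{1,\dots,j\}$ earns $j$, but its
probability in the bad state is at most $1/j$ times its probability in the good state.
So public persuasion earns at most $1$ in the bad state.

Now consider the following private scheme. In the bad state, recommend a purchase to
$[j]$ with probability $1/14$ for each $j\le5$, and otherwise to nobody. In the good
state, recommend it to $[j]$ with probability $(j-1)/14$, and with the remaining
probability $4/14$ to a uniformly random set. Suppose that buyer $i$ is told to purchase
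and sees one more signal. The prefixes consistent with his observation, if any, are
$[a],\dots,[b]$ for some $b\ge a\ge i$. The observation has probability $(b-a+1)/14$ in
the bad state, and at least $(1+\sum_{j=a}^b(j-1))/14\ge a(b-a+1)/14$ in the good state.
So he purchases, and the seller earns $15/14>1$.

\paragraph{Going public by searching.}
Suppose the seller draws the signals of a $k$-worst-case persuasive scheme and, instead
of sending them, publishes $k+1$ of them. If a published signal tells buyer $i$ to
purchase, then buyer $i$ is convinced, because he could have seen the same signals
through leaks. All less skeptical buyers are convinced too, so the seller earns at
least $i$. She should thus look for a member of the recommended set $S$ whose index is
at least $|S|$.

If $S$ is a prefix, bisection finds one. But robust schemes need not recommend
prefixes, and if $S$ omits only the middle buyer, bisection discards half of the
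sales. Sampling $k+1$ buyers at random avoids this failure, but has error of order $n/k$.
The remedy is to bisect at a \emph{random} point. A negative signal at the pivot loses
the members of $S$ above it. A positive signal wins the non-members below it, who will be
convinced although the original scheme did not target them. For a uniform pivot, these
two effects cancel in expectation, for every $S$.

\subsection{Our Results}

Let $V$ be the sender's utility, $N=[n]$ the set of receivers, and $R$ the ratio of the
largest to the smallest persuasion level. Besides $\Pers_k$, we study a larger
benchmark $\Mm_k$. Here the sender may use any finite alphabets, an adversary chooses up
to $k$ leaks per receiver after seeing the signals, and the receivers best respond.
Table~\ref{tab:results} summarizes the results for two states and supermodular $V$.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.45}
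\begin{tabular}{|l|c|c|}
\hline
Distance from $\Pub$ & Persuasive schemes & Arbitrary schemes\\
\hline
At most $\eps V(N)$
 & $1.06\log_2\frac1\eps$ to $2\log_2\frac1\eps$ & $\Theta(\log\frac1\eps)$\\
 & Thm~\ref{thm:rate}, \ref{thm:lower} & Thm~\ref{thm:general}, \ref{thm:lower}\\
\hline
A factor of at most $1+\eps$
 & $\Theta(\log\frac R\eps)$ & $\Theta(\log\frac R\eps)$\\
 & Thm~\ref{thm:general}, \ref{thm:lower}, Prop~\ref{prop:spread}
 & Thm~\ref{thm:general}, \ref{thm:lower}, Prop~\ref{prop:spread}\\
\hline
Zero, for $V(S)=|S|$
 & $1.06\log_2n$ to $4\lceil\log_2n\rceil+1$ & $n-1$\\
 & Thm~\ref{thm:exact}, \ref{thm:lower} & Prop~\ref{prop:noexact}\\
\hline
\end{tabular}
\caption{\small The least $k$ that guarantees the stated distance in all two-state
supermodular instances. The lower bounds are for small $\eps$, large $n$ (last row),
and $R\ge2$.}
\label{tab:results}
\end{table}

\paragraph{Results for persuasive schemes.}
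For supermodular $V$, the residual value of privacy is at most $2^{-(k+1)/2}V(N)$. Thirteen
leaks thus leave less than one percent of $V(N)$, however large the audience is. For
integer-valued $V$, the residual value vanishes after $O(\log V(N))$ leaks. From then on, the
exponentially large linear program of \cite{HQY} is solved by an optimal public
scheme. Our lower bound of $\Omega(0.522^k)V(N)$ shows that the rate $2^{-k}$
suggested by bisection is not attainable. We do not determine the exact base, which
lies between $0.522$ and $0.708$.

\paragraph{Results for arbitrary schemes.}
With larger alphabets, the sender can encrypt her recommendations, and a single signal
no longer says whether its recipient is sure to adopt. The search above then cannot be
run. We replace it with a search that is steered by the public posterior, and again obtain
exponential decay, with a worse constant.

\paragraph{Limits of the collapse.}
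For submodular $V$, the residual value can be $V(N)/3$ for every $k$
(Proposition~\ref{prop:submodular}). With three states, general receiver preferences and
$V(S)=|S|$, its worst case lies between $\Omega(1/k)$ and $O((\log k)/k)$ times $V(N)$
(Theorem~\ref{thm:three}).

\subsection{Related Works}

\paragraph{Leakage-robust persuasion.}
The closest work is \cite{HQY}. The lower bound mentioned above already uses binary
search on the recommendations, to partition the cube into subcubes. Deterministic
search suffices there because the utility depends only on the longest prefix contained
in $S$. We build on that idea, and our lower bounds use the subsampling technique of
the same paper. For distinct persuasion levels, \cite[Proposition~A.2]{HQY} also shows that two leaks force a scheme
to be public if negative recommendations must survive leaks as well. That is a stronger
requirement than the one defining $\Pers_k$.

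\paragraph{Between private and public persuasion.}
Dughmi and Xu \cite{DX} separate the two endpoints of the hierarchy. A line of work
studies senders who know who sees which messages \cite{GP,BTXZ,KTZ}, or who face a known
information hierarchy \cite{Z}. With a known network, secret sharing can restore the full value of privacy
\cite{GP,BTXZ}, and extra links can help the sender \cite{KTZ}.
Theorem~\ref{thm:general} limits what such devices achieve against adversarial leaks.

\paragraph{Searching unsorted data.}
We regard the unbiasedness of a \emph{uniform} pivot as known. The same cancellation
appears in the analysis of QuickSort with intransitive comparisons \cite{AM}, and it
corresponds to the centering of Kerov's transition measure \cite{Ker}. See \cite{Fun}
for bisection in random arrays. We need skewed and stratified pivots, as well as a search
that cannot see the array. Our query count for the latter follows the integral bound
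used in mesh generation \cite{Rup}. Publishing a few signals also resembles the rounding
of convex hierarchies by conditioning \cite{BRS}, whose usual analysis gives an error
polynomial in $1/k$.

\section{Model and Preliminaries}

\subsection{Private and Public Persuasion}

We follow \cite{AB,HQY}. The state is $\omega_1$ with probability $\lambda\in(0,1)$ and
$\omega_0$ otherwise. A \emph{scheme} is a pair $(\mu_0,\mu_1)$ of distributions, one per
state, over signal profiles $s=(s_1,\dots,s_n)$ with finite alphabets. The receivers
have \emph{persuasion levels} $1\ge\theta_1\ge\dots\ge\theta_n\ge0$. Receiver $i$ adopts
upon learning an event $E$ if and only if $\mu_0(E)\le\theta_i\mu_1(E)$, in which case we
say that he \emph{accepts} $E$. The receivers who accept a given event form a prefix of
$N$. The sender gets $V(S)$ if $S$ is the set of adopters, where $V$ is monotone,
$V(\emptyset)=0$ and $V(N)>0$. The utility is \emph{supermodular} if
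$V(S\cup T)+V(S\cap T)\ge V(S)+V(T)$ for all $S,T$. Additive utilities are supermodular.

In a \emph{public} scheme, everyone sees the same signal. The best value of such a
scheme is $\Pub$. We use three standard facts.

\begin{lemma}\label{lem:public}
\begin{enumerate}
\item[(a)] $\Pub\ge(\lambda+(1-\lambda)\theta_n)V(N)$.
\item[(b)] $\Pub\le\lambda V(N)+(1-\lambda)\max_j\theta_jV([j])$.
\item[(c)] There is an affine function $\pi$ on $[0,1]$ such that $\pi(\lambda)=\Pub$
and $\pi(q)$ is at least the sender's utility when all receivers assign probability $q$
to $\omega_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), send ``adopt'' with probability $1$ in $\omega_1$ and $\theta_n$ in $\omega_0$.
For (b), a public signal $z$ accepted by exactly $[j]$, where $j\ge1$, has
$\mu_0(z)V([j])\le\theta_jV([j])\mu_1(z)$. For (c), $\Pub$ is the value at $\lambda$ of
the concave envelope of the sender's utility as a function of $q$ \cite{KG}. Take a
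supporting line at $\lambda$.
\end{proof}

\subsection{Robustness Benchmarks}

For $T\subseteq N$, we write $s_T$ both for $(s_i)_{i\in T}$ and for the event that these
signals are sent. A scheme with signals in $\{0,1\}$ is \emph{$k$-worst-case persuasive} if
\begin{equation}\label{eq:persuasive}
\mu_0(s_T)\le\theta_i\,\mu_1(s_T)
\qquad\text{whenever } i\in T,\ |T|\le k+1,\ s_i=1.
\end{equation}
The definition in \cite{HQY} also requires $\mu_0(s_i=0)\ge\theta_i\mu_1(s_i=0)$, which
follows from \eqref{eq:persuasive} since $\theta_i\le1$. The benchmark $\Pers_k$ is the
largest value of $\E[V(\{i:s_i=1\})]$ over these schemes.

For an arbitrary scheme, define the set of \emph{robust adopters}
\[
S_k(s)=\{i: i\text{ accepts } s_T\text{ for every }T\ni i\text{ with }|T|\le k+1\}.
\]
This is the smallest set of adopters that an adversary who sees $s$ can bring about
with at most $k$ leaks per receiver. As in \cite{HQY}, receivers draw no inference from the
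choice of leaks. Let $\Mm_k$ be the supremum of $\E[V(S_k(s))]$ over all schemes. This is
the second maxmin benchmark of \cite[Proposition~A.1]{HQY}, without the restriction to
persuasive schemes. Recommending the best responses to a public signal satisfies
\eqref{eq:persuasive} for every $k$, so
\[
\Pub\le\Pers_k\le\Mm_k.
\]

\section{Public Schemes from Robust Ones via Randomized Search}

We first lay out the receivers on a line. Let $v_i=V([i])$, with $v_0=0$, and say that
receiver $i$ \emph{owns} the interval $(v_{i-1},v_i]$. Let $A(S)\subseteq(0,V(N)]$ be the
set of points owned by members of $S$, and let $|A(S)|$ be its length. If $V$ is
supermodular, then, as in \cite{Sha},
\begin{equation}\label{eq:linear}
V(S)=\sum_{i\in S}\bigl(V(S\cap[i])-V(S\cap[i-1])\bigr)
\le\sum_{i\in S}(v_i-v_{i-1})=|A(S)|.
\end{equation}

A \emph{search} reads signals of a given scheme one at a time. Each choice depends only on
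the signals already read and on coins independent of the state and of $s$. To
\emph{probe} a point is to read its owner's signal. The coins and the signals read form
the \emph{transcript}. Publishing the transcript gives a mixture of public schemes, one
for each value of the coins, and so yields an expected utility of at most $\Pub$.

\begin{lemma}[Disclosure]\label{lem:disclosure}
If a search has read a set $T$ of at most $k+1$ signals, then publishing its transcript
gives the sender at least $v_i$ for every $i\in T\cap S_k(s)$. In particular, it gives her
at least $x$ for every probed point $x\in A(S_k(s))$.
\end{lemma}
\begin{proof}
For fixed coins, the profiles that produce this transcript are exactly those that agree
with $s$ on $T$. So everyone learns $s_T$. Receiver $i$ accepts $s_T$, and hence so does
all of $[i]$.
\end{proof}

Given a set $A$, we measure the progress of a search by the following potential of its
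current interval:
\[
\Phi\bigl((l,r]\bigr)=l+|A\cap(l,r]|.
\]
The potential of the whole line is $|A|$, and the potential of $(l,r]$ lies in $[l,r]$.

\subsection{Exponential Collapse via Skewed Pivots}

\begin{theorem}\label{thm:rate}
For every supermodular $V$ and every $k\ge0$,
\[
\Pers_k-\Pub\le2^{-(k+1)/2}\,V(N).
\]
\end{theorem}
\begin{proof}
Take a $k$-worst-case persuasive scheme, fix a realized profile $s$, and let
$S=\{i:s_i=1\}\subseteq S_k(s)$ and $A=A(S)$. A probe reveals whether a point lies in $A$.
Start from $(l,r]=(0,V(N)]$ and repeat the following $k+1$ times. Probe a uniform point
$x$ in the top $1/\sqrt2$ fraction of $(l,r]$. Move to $(x,r]$ if $x\in A$, and to $(l,x]$
otherwise.

In the first case, $\Phi$ rises by $|(l,x]\setminus A|$. In the second, it falls by
$|A\cap(x,r]|$. Let $f$ be the density of the pivot, which is nondecreasing on $(l,r]$.
The expected change in $\Phi$ is
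\[
\iint_{l<y<x\le r,\ y\notin A,\ x\in A}\bigl(f(x)-f(y)\bigr)\,dy\,dx\ \ge\ 0.
\]
Each step also multiplies the expected length of the interval by at most
\[
\sqrt2\int_{1-1/\sqrt2}^1\max\{u,1-u\}\,du=\frac1{\sqrt2}.
\]
Hence, by \eqref{eq:linear}, the final interval satisfies
\[
\E[l]\ge\E[\Phi]-\E[r-l]\ge V(S)-2^{-(k+1)/2}V(N).
\]
The final $l$ is $0$ or a probed point of $A$, so publishing the transcript earns at least
$l$ by Lemma~\ref{lem:disclosure}. Averaging over $s$ completes the proof.
\end{proof}

\subsection{Exact Collapse via Stratified Pivots}

The search above shrinks its interval only on average. To remove the error, we need a
search that always makes progress and still does not lose potential.

The \emph{stratified tree} is an infinite random tree of intervals with root $(0,V(N)]$.
Each node $(l,r]$ independently draws four \emph{pivots} $x_1<\dots<x_4$, one uniformly
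from each of its quarters. With $x_0=l$ and $x_5=r$, its children are $(x_j,x_{j+1}]$ for
$0\le j\le4$. Each child is at most half as long as its parent.

The \emph{$A$-path} $I_0\supset I_1\supset\cdots$ starts at the root. From each node it moves
to $(x_J,x_{J+1}]$, where $J$ is the largest $j\in[4]$ with $x_j\in A$, or $0$ if there is
none. The left endpoint of a node on this path is either $0$ or a pivot of an earlier node
that lies in $A$. Let $\xi(A)$ be the point to which the path converges.

\begin{lemma}\label{lem:stratified}
For every $A=A(S)$ and $d\ge0$, we have $\E[\Phi(I_d)]\ge|A|$. Consequently, $\E[\xi(A)]\ge|A|$.
\end{lemma}
\begin{proof}
It suffices to show that one step does not decrease $\Phi$ in expectation. Rescale the
current node so that its quarters $Q_1,\dots,Q_4$ have length $1$. Put $a_0=1$,
$a_j=|A\cap Q_j|$ and $w_j=\prod_{j<h\le4}(1-a_h)$. Let $b_j$ be the area of
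$\{(y,x)\in Q_j^2:y<x,\ y\notin A,\ x\in A\}$.

The step gains $|(l,x_J]\setminus A|$ and loses $|A\cap(x_{J+1},r]|$. When $J=j\ge1$, count
only the gain within $Q_j$ and, if $j\ge2$, within $Q_{j-1}$. The expected gain is then at least
\[
\sum_{j=1}^4w_j\bigl(b_j+a_j(1-a_{j-1})\bigr).
\]
There is a loss within $Q_j$ only if $J<j$. It consists of the part of $A\cap Q_j$ above
$x_j$ if $J=j-1$, and of all of $A\cap Q_j$ if $J<j-1$. So the expected loss equals
\[
\sum_{j=1}^4w_j\bigl(a_{j-1}b_j+a_j(1-a_{j-1})(1-a_j)\bigr),
\]
which is term by term at most the previous sum. The last claim follows by bounded
convergence.
\end{proof}

\begin{theorem}\label{thm:exact}
If $V$ is supermodular and integer-valued, and $k\ge4\lceil\log_2V(N)\rceil+1$, then
\[
\Pers_k=\Pub.
\]
\end{theorem}
\begin{proof}
Define $S$ and $A$ as in the proof of Theorem~\ref{thm:rate}. Follow the $A$-path for
$d=\lceil\log_2V(N)\rceil$ steps, using $4d$ probes. The node $I_d=(l,r]$ has length at most
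$1$. Since every $v_i$ is an integer, the points of $I_d$ have at most two owners. Read
their signals too, for a total of at most $4d+2\le k+1$, and publish the transcript.

If no owner is in $S$, then $\Phi(I_d)=l$. Otherwise, the largest owner $i\in S$ satisfies
$A\cap I_d\subseteq(l,v_i]$, so $\Phi(I_d)\le v_i$. In both cases the sender earns at least
$\Phi(I_d)$ by Lemma~\ref{lem:disclosure}. By Lemma~\ref{lem:stratified} and
\eqref{eq:linear}, the expectation of this over the tree is at least $V(S)$. Now average over $s$.
\end{proof}

\subsection{Arbitrary Schemes via Graded Search}

\begin{theorem}\label{thm:general}
For every supermodular $V$ and every $k\ge0$, with $d=\lfloor(k+1)/260\rfloor$,
\[
\Mm_k-\Pub\le9\cdot2^{-d}\,\bigl(\lambda+(1-\lambda)\theta_1\bigr)V(N).
\]
In particular, if $\theta_n>0$ and $R=\theta_1/\theta_n$, then $\Mm_k\le(1+9R\,2^{-d})\Pub$.
\end{theorem}

Throughout this subsection, normalize $V(N)=1$, fix a scheme, and let $A=A(S_k(s))$ and
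$\xi=\xi(A)$. By Lemma~\ref{lem:stratified} and \eqref{eq:linear}, it is enough to bound
$\E[\xi]$ for each realization of the stratified tree. We fix one, so that all remaining
randomness comes from the state and the signals.

A probe no longer reveals whether a point lies in $A$, so we cannot follow the $A$-path. We
can, however, compute $M=\pi(\Pr[\omega_1\mid\text{transcript}])$, with $\pi$ from
Lemma~\ref{lem:public}(c). As the search proceeds, $M$ is a nonnegative martingale with mean
$\Pub$. By Lemma~\ref{lem:disclosure}, it stays at or above all probed points of $A$ as long as at
most $k+1$ signals have been read. We will explore the tree finely near $M$ and coarsely far
from it. This keeps $\xi$ from being much larger than $M$. If $\xi$ is nevertheless larger
on average, then $M$ has little room to move, and the fine exploration stays useful.

\begin{lemma}[Graded search]\label{lem:graded}
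Condition on a transcript in which at most $k+1-256d$ signals have been read, and let $M_0$
be its value of $M$. Then $\E[\xi]\le M_0+2^{-d}$.
\end{lemma}
\begin{proof}
We may assume $d\ge1$. We grow a finite subtree, starting from the root alone. To
\emph{split} a leaf is to probe its four pivots and add its children. Set $h_0=1$ and
\[
\varphi_t(z)=\frac{h_t}4+\frac{|z-M_t|}{10},\qquad
\psi_t(z)=h_t+\frac{|z-M_t|}{10}.
\]
In round $t=0,\dots,d-1$, keep splitting leaves $I=(l,r]$ with $|I|>\varphi_t(l)$ until none
remain. This terminates because $h_t>0$. Let $M_{t+1}$ be the new value of $M$, and set
\[
D_t=|M_{t+1}-M_t|,\qquad h_{t+1}=\frac{h_t}4+\frac{D_t}{10}.
\]
The triangle inequality gives $\varphi_t\le\psi_{t+1}$. Thus, after $t\ge0$ rounds, every
leaf $I=(l,r]$ has $|I|\le\psi_t(l)$.

\emph{The number of probes.} Let $f=\max_{t<d}1/\varphi_t$. Since
$1/\psi_{t+1}\le1/\varphi_t$, induction gives
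$f\le1/\psi_0+\sum_{t<d}(1/\varphi_t-1/\psi_t)$. Each summand is nonnegative and has integral
$20\ln4$ over $\mathbb R$, whatever $h_t$ and $M_t$ are. Therefore
\[
\int_0^1f(z)\,dz\le1+20d\ln4\le29d.
\]
If $I=(l,r]$ is split in round $t$ and $z\in I$, then
$\varphi_t(z)\le\varphi_t(l)+|I|/10<1.1|I|$, so $1/|I|\le1.1f(z)$. The split nodes that
contain $z$ form a chain whose lengths decrease by a factor of at least two at each step.
Hence the number of split nodes is
\[
\int_0^1\sum_{\text{split }I\ni z}\frac1{|I|}\,dz\le2.2\int_0^1f(z)\,dz\le64d.
\]
So there are at most $256d$ probes, and Lemma~\ref{lem:disclosure} applies throughout.

\emph{The error.} After $t$ rounds, the $A$-path passes through some leaf $(l,r]$. Here $l$ is
$0$ or a probed point of $A$, so $l\le M_t$. It follows that
\begin{equation}\label{eq:track}
\xi\le r\le l+h_t+\frac{M_t-l}{10}\le M_t+h_t\qquad(0\le t\le d).
\end{equation}
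Assume that $\E[\xi]\ge M_0$, as otherwise we are done. Applying \eqref{eq:track} at times $t$
and $t+1$,
\[
\xi\le\min\{M_t,M_{t+1}\}+\max\{h_t,h_{t+1}\}
\le\frac{M_t+M_{t+1}-D_t}2+h_t+\frac{D_t}{10}.
\]
Since $\E[M_t]=\E[M_{t+1}]=M_0$, taking expectations yields $\E[D_t]\le\frac52\E[h_t]$. Thus
$\E[h_{t+1}]\le\frac12\E[h_t]$, and \eqref{eq:track} at $t=d$ proves the lemma.
\end{proof}

This already gives an additive error of $2^{-d}$. The multiplicative bound needs an error
that scales with the probability of adoption, which a short preliminary phase provides.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $p=\lambda+(1-\lambda)\theta_1$. A disjoint union of events that a given receiver accepts has
probability at most $p$. A robust adopter accepts his own signal, so $\Pr[x\in A]\le p$ for
every point $x$.

Let $L_0\supset L_1\supset\cdots$ be the leftmost branch of the tree. Probe the $4d$ pivots of
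$L_0,\dots,L_{d-1}$, and let $B$ be the event that receiver $1$ accepts the transcript. Then
$\Pr[B]\le p$. Outside $B$, nobody accepts the transcript, so none of these pivots is in $A$. In
that case, either $\xi=0$, or the $A$-path leaves the leftmost branch at some $L_j$ with
$j\ge d$. The latter requires a pivot of $L_j$ to be in $A$, and implies $\xi\le2^{-j}$. Therefore
\[
\E[\xi\,\mathbf 1_{B^c}]\le\sum_{j\ge d}4p\,2^{-j}=8p\,2^{-d}.
\]
On $B$ we apply Lemma~\ref{lem:graded}, which is allowed since $260d\le k+1$. As $M_0\ge0$ and
$\E[M_0]=\Pub$, we get $\E[\xi\,\mathbf 1_B]\le\Pub+p\,2^{-d}$. Adding the two bounds proves
the first claim. The second follows because $p\le R\cdot\Pub$ by Lemma~\ref{lem:public}(a).
\end{proof}

\section{Lower Bounds on the Residual Value of Privacy}\label{sec:lower}

\subsection{Lower Bounds for Additive Utilities}

Let $c=0.648\ldots$ be the solution in $(1/2,1)$ of
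\begin{equation}\label{eq:c}
c^c(1-c)^{1-c}=e^{-c}.
\end{equation}
Note that $e^{-c}>0.522$ and $(\ln2)/c>1.06$.

\begin{theorem}\label{thm:lower}
For every $k\ge16$, there is an instance with $V(S)=|S|$, persuasion levels in $[1/2,1]$ and
$n\le34(k+2)e^{c(k+1)}$ receivers in which
\[
\Pers_k-\Pub\ge\frac1{2(k+2)}=\Omega\bigl(k^{-2}e^{-ck}\bigr)\,V(N).
\]
\end{theorem}

The scheme recommends a prefix together with a sparse random set of more skeptical
receivers. With sparsity $\kappa$, these extra adopters raise the utility by a fraction of
about $\kappa\ln n$. In return, each leaked zero worsens the likelihood ratio by a factor of
about $e^\kappa$. We pay for up to $c(k+1)$ zeros by scaling down $\mu_0$. Observations with
more zeros are covered by a small subsampling component in $\mu_1$. Equation~\eqref{eq:c}
balances these two costs.

\begin{proof}
Let $K=k+1$, $m=\lceil16(K+1)e^{cK}\rceil$, $n=2m$, $\theta_i=\min\{1,m/i\}$ and
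$\kappa=\frac1{2m(K+1)}$. Since $K\ge17$, the harmonic number $H_m\in[\ln m,1+\ln m]$ satisfies
\begin{equation}\label{eq:harmonic}
cK+5\le H_m\le K+1.
\end{equation}

\emph{The scheme.} For $m<t\le2m$, define product distributions $P_t^0$ and $P_t^1$ on
$\{0,1\}^n$. Under both, $s_i=1$ for $i\le t$. For $i>t$,
\[
P_t^0(s_i=1)=\frac{\kappa t}{i-t},\qquad
P_t^1(s_i=1)=\frac{\kappa i}{i-t}\le\frac1{K+1}.
\]
Under $U$, each signal is independently $0$ with probability $c$. Set
\[
\mu_1=\beta\sum_tP_t^1+\frac{2\beta e^{cK}}m\,U,\qquad
\mu_0=\beta e^{-c/(2m)}\sum_t\theta_tP_t^0+(\text{remaining mass on }(0,\dots,0)),
\]
where $\beta$ normalizes $\mu_1$, that is, $m\beta=(1+2e^{cK}/m^2)^{-1}$.

\emph{Persuasiveness.} It suffices to check \eqref{eq:persuasive} for $|T|=K$, as smaller sets
follow by summation. Let $a$ be the largest $i\in T$ with $s_i=1$, and let $z$ be the number of
zeros in $s_T$. We compare $P_t^0(s_T)$ with $P_t^1(s_T)$. A zero at $i\le t$ makes both vanish.
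A one at $i>t$ contributes a factor of $t/i\le1$ to their ratio. A zero at $i>t$ contributes at
most $1+\kappa\frac{K+1}K\le e^{1/(2mK)}$. Since $\theta_t\cdot t/a=\theta_a$ for $a>t$,
\[
\mu_0(s_T)\le\beta\exp\Bigl(\frac{z-cK}{2mK}\Bigr)\sum_t\theta_{\max\{t,a\}}P_t^1(s_T).
\]
If $z\le cK$, this is at most $\theta_a\mu_1(s_T)$, as required.

Suppose that $z>cK$. The exponential factor is at most $e^{1/(2m)}\le1+1/m$. For $t>a$, it is
absorbed by $\theta_t=(1-1/t)\theta_{t-1}\le e^{-1/(2m)}\theta_a$. For the other terms, $s_a=1$
and \eqref{eq:harmonic} give
\[
\sum_{t\le a}P_t^1(s_T)\le1+\sum_{m<t<a}\frac{2m\kappa}{a-t}\le1+\frac{H_m}{K+1}\le2.
\]
Hence $\mu_0(s_T)\le\theta_a\bigl(\beta\sum_tP_t^1(s_T)+2\beta/m\bigr)$. Finally, $z>cK$, $c>1/2$
and \eqref{eq:c} imply $U(s_T)=c^z(1-c)^{K-z}\ge e^{-cK}$. So again
$\mu_0(s_T)\le\theta_a\mu_1(s_T)$.

\emph{Utility.} Under $P_t^0$, the expected number of ones is $t(1+\kappa H_{2m-t})$. Since
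$\theta_tt=m$ and $\sum_{j=0}^{m-1}H_j=m(H_m-1)$, the expected utility $u$ given $\omega_0$ satisfies
\[
\frac um=m\beta\cdot e^{-c/(2m)}\cdot(1+y),\qquad y=\kappa(H_m-1).
\]
The choice of $m$ gives $\ln(m\beta)\ge-2e^{cK}/m^2\ge-\kappa/4$. Also, $c/(2m)=c(K+1)\kappa$. By
\eqref{eq:harmonic}, $\ln(1+y)\ge y-y^2/2\ge(cK+4)\kappa-\kappa/4$. Altogether,
$\ln(u/m)\ge2\kappa$, so $u\ge m+\frac1{K+1}$. On the other hand, $\Pub\le\lambda n+(1-\lambda)m$ by
Lemma~\ref{lem:public}(b). The theorem follows for sufficiently small $\lambda$.
\end{proof}

To obtain any larger $n$, as in the last row of Table~\ref{tab:results}, add receivers with
persuasion level $0$ who always get signal $0$, and decrease $\lambda$.

The next two propositions show that the multiplicative bound must depend on $R$, and that
exact collapse depends on persuasiveness. The remaining proofs of this section are in
Appendix~\ref{app:details}.

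\begin{proposition}\label{prop:spread}
For every $k\ge1$, there is an instance with additive $V$ and $R\le2^{12(k+1)}$ in which
$\Pers_k>2\,\Pub$.
\end{proposition}

\begin{proposition}\label{prop:noexact}
In every instance, $\Mm_{n-1}=\Pub$. For every $n\ge2$, there is an instance with $V(S)=|S|$
in which $\Mm_{n-2}>\Pub$.
\end{proposition}

\subsection{Submodular Utilities and More States}

For submodular utilities, \eqref{eq:linear} fails, and nonadaptive sampling is optimal up to
a constant factor.

\begin{proposition}\label{prop:submodular}
Let $V$ be submodular and $\Lambda=\sum_iV(\{i\})$. Then $\Mm_k-\Pub\le\Lambda/(k+2)$. For every
$k\ge1$, some submodular instance has $\Pers_k-\Pub\ge V(N)/3=\Lambda/(18(k+1))$.
\end{proposition}

With more than two states, each receiver adopts on a closed halfspace of posteriors, and these
halfspaces need not be nested. A scheme is $k$-worst-case persuasive if both recommendations are
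obeyed without leaks and positive ones are obeyed under any $k$ leaks.

\begin{theorem}\label{thm:three}
Let $V(S)=|S|$ and $k\ge2$. With $b$ states, $\Pers_k-\Pub=O\bigl(\frac{b\log k}k\bigr)\,n$. With
three states, there is an instance with $n=8k+10$ in which $\Pers_k-\Pub\ge1/3=\Omega(1/k)\,n$.
\end{theorem}

In the three-state instance, favorable information is spread over many rarely recommended
receivers. A zero leaked by one of them says almost nothing about the others, so there is no
order along which to search.

\section{Discussion and Open Problems}

\paragraph{The exact rate.}
The worst-case base for persuasive schemes lies between $e^{-c}=0.522\ldots$ and
$2^{-1/2}=0.707\ldots$. The lower bound suggests always pivoting at relative position $c$, in a
randomly shifted and scaled tree. Such a search can lose potential in a single step, and we could
not show that these losses average out for every set $A$. Is $e^{-c}$ the true base? We have not
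optimized the constant $260$ in Theorem~\ref{thm:general}, and do not know whether arbitrary schemes
have a different base.

\paragraph{Oblivious leaks.}
Theorem~\ref{thm:general} uses an adversary who sees the signals. For persuasive schemes this makes
no difference \cite[Proposition~A.1]{HQY}, but for encrypted schemes it might. How fast does the
residual value decay if the leakage graph is fixed before the signals are drawn?

\paragraph{More states.}
Theorem~\ref{thm:three} leaves open a logarithmic factor and the dependence on the number of states.
For general supermodular utilities with three states, we do not know whether the residual value,
divided by $V(N)$, tends to zero uniformly in $n$.

\begin{thebibliography}{99}\small
\bibitem{AM} N.~Ailon and M.~Mohri. An efficient reduction of ranking to classification.
\emph{COLT}, 2008.
\bibitem{AB} I.~Arieli and Y.~Babichenko. Private Bayesian persuasion.
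\emph{Journal of Economic Theory}, 182, 2019.
\bibitem{BTXZ} Y.~Babichenko, I.~Talgam-Cohen, H.~Xu, and K.~Zabarnyi. Multi-channel Bayesian
persuasion. arXiv:2111.09789.
\bibitem{BRS} B.~Barak, P.~Raghavendra, and D.~Steurer. Rounding semidefinite programming
hierarchies via global correlation. \emph{FOCS}, 2011.
\bibitem{Fun} T.~Biedl, T.~Chan, E.~Demaine, R.~Fleischer, M.~Golin, J.~King, and J.~I.~Munro.
Fun-Sort---or the chaos of unordered binary search. \emph{Discrete Applied Mathematics}, 144, 2004.
\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth. Learnability and the
Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36, 1989.
\bibitem{DX} S.~Dughmi and H.~Xu. Algorithmic persuasion with no externalities. \emph{EC}, 2017.
\bibitem{GP} S.~Galperti and J.~Perego. Games with information constraints: seeds and spillovers.
\emph{Theoretical Economics}, 2025.
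\bibitem{HQY} N.~Haghtalab, M.~Qiao, and K.~Yang. Leakage-robust Bayesian persuasion.
\emph{EC}, 2025. arXiv:2411.16624.
\bibitem{KG} E.~Kamenica and M.~Gentzkow. Bayesian persuasion.
\emph{American Economic Review}, 101, 2011.
\bibitem{KTZ} T.~Kerman, A.~Tenev, and K.~Zabarnyi. Persuasion gains and losses from peer
communication. arXiv:2509.09099.
\bibitem{Ker} S.~Kerov. Transition probabilities for continual Young diagrams and the Markov moment
problem. \emph{Functional Analysis and Its Applications}, 27, 1993.
\bibitem{Rup} J.~Ruppert. A Delaunay refinement algorithm for quality 2-dimensional mesh generation.
\emph{Journal of Algorithms}, 18, 1995.
\bibitem{Sha} L.~Shapley. Cores of convex games. \emph{International Journal of Game Theory}, 1, 1971.
\bibitem{Z} K.~Zabarnyi. Designing information in a forest: algorithmic aspects. arXiv:2611.16327.
\end{thebibliography}

\appendix
\section{Details for Section~\ref{sec:lower}}\label{app:details}

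Two of the proofs use the following form of subsampling \cite[Lemma~3.4]{HQY}. In state $\omega_1$,
recommend adoption to each receiver independently with probability $\gamma=1/(k+1)$. In state
$\omega_0$, recommend it to at most one receiver, choosing $i$ with probability at most
$\theta_i/(e(k+1))$. This satisfies \eqref{eq:persuasive}. Indeed, an observation with $s_i=1$ that is
possible in $\omega_0$ has no other ones, so its probability in $\omega_1$ is at least
$\gamma(1-\gamma)^k\ge1/(e(k+1))$.

\subsection{Proof of Proposition~\ref{prop:spread}}

Let $n=12(k+1)$, $\theta_i=2^{-i}$ and $V(S)=\sum_{i\in S}2^i$. In $\omega_0$, choose receiver $i$ with
probability exactly $\theta_i/(e(k+1))$. These probabilities sum to less than $1$, and the expected
utility given $\omega_0$ is $12/e>4$. By Lemma~\ref{lem:public}(b), $\Pub\le\lambda V(N)+2$. Take
$\lambda$ small. \qed

\subsection{Proof of Proposition~\ref{prop:noexact}}

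If the whole profile $s$ is published, everyone in $S_{n-1}(s)$ adopts. This proves the first claim.

For the second, let $\theta_j=1/j$ and use the alphabet $\{0,1,\bot\}$. For $2\le j\le n$, let $e_j$ be
the profile with a one at $j$ and zeros elsewhere. Set
\[
\mu_1(e_j)=\delta j3^j,\qquad\mu_0(e_j)=\delta3^j,\qquad\mu_0(0,\dots,0)=\delta,
\]
where $\delta$ normalizes $\mu_1$. The rest of $\mu_0$ goes to $(\bot,\dots,\bot)$.

A receiver who sees $s_j=1$ learns that the profile is $e_j$, which every $i\le j$ accepts. Receiver
$i$ accepts an all-zero observation on $T$ if and only if $\sum_{j\ge2,\,j\notin T}(j-i)3^j\ge i$. This
holds whenever $T$ omits some $j>i$, since the sum is then at least
\[
3^{i+1}-3^i\sum_{h\ge1}h3^{-h}=\tfrac94\cdot3^i\ge i.
\]
It follows that $S_{n-2}(e_j)\supseteq[j]$. Also, $1\in S_{n-2}(0,\dots,0)$, because a set $T\ni1$ of
size at most $n-1$ omits some $j>1$. So the expected utility given $\omega_0$ is at least
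$\sum_j\delta j3^j+\delta=1+\delta$. By Lemma~\ref{lem:public}(b), $\Pub\le\lambda n+1-\lambda$. Take
$\lambda$ small. \qed

\subsection{Proof of Proposition~\ref{prop:submodular}}

Sample $k+1$ receivers independently, choosing $i$ with probability $V(\{i\})/\Lambda$, and publish their
signals. Let $j$ be the largest sampled member of $S=S_k(s)$, or $0$ if there is none. The sender earns
at least $V([j])$ by Lemma~\ref{lem:disclosure}, while
\[
V(S)\le V([j])+\sum_{i\in S,\,i>j}V(\{i\}).
\]
The expectation of the last sum is $\Lambda$ times the probability that one further sample lies in $S$
and strictly exceeds all the other samples in $S$. By symmetry, this probability is at most $1/(k+2)$.

The lower bound adapts an instance from \cite[Appendix~D.4]{HQY}. Let $n=6(k+1)$, $\lambda=1/9$, all
$\theta_i=1/2$, and $V(S)=1$ for $S\ne\emptyset$. Since $6>2e$, subsampling lets us recommend adoption to
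one uniformly random receiver in $\omega_0$. So $\Pers_k\ge8/9$, whereas $\Pub\le5/9$ by
Lemma~\ref{lem:public}(b). \qed

\subsection{Proof of Theorem~\ref{thm:three}}

\paragraph{Upper bound.}
We use the $\eps$-net theorem \cite{BEHW}. For a set system of VC dimension at most $b$ and $\eps\le1/2$, an
independent sample of size $Cb\,\eps^{-1}\log(1/\eps)$, where $C$ is an absolute constant, meets all sets of
measure at least $\eps$ with probability at least $1-\eps$.

Publish the signals of $k+1$ independent uniformly random receivers, and fix the recommended set $S$. For a
posterior $q$, let $F_q$ be the set of members of $S$ who do not adopt at $q$. Represent each receiver by his
vector of gains from adoption in the $b$ states. The sets $F_q$ are cut out by homogeneous halfspaces in
$\mathbb R^b$, so they have VC dimension at most $b$. By persuasiveness, the set $F_q$ of the actual public
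posterior contains no sampled receiver. Its expected size is therefore $O(nb(\log k)/k)$.

\paragraph{The instance.}
The prior on $(\omega_0,\omega_1,\omega_2)$ is $(2/3,1/6,1/6)$. Call $\omega_0$ bad and the other two states good.
Describe a posterior $q$ by $x=q_2/(q_1+q_2)$ and $y=q_0/(q_1+q_2)$, with $y=\infty$ if the bad state is
certain. For an affine function $\ell$, the condition $y\le\ell(x)$ is the halfspace
$q_0\le\ell(0)q_1+\ell(1)q_2$.

Let $m=4k$, $x_j=j/m$ and $g(x)=\frac12-\frac14x(1-x)$, so that $\frac7{16}\le g\le\frac12$ on $[0,1]$. For
$0\le j\le m+1$, let
\[
\ell_j(x)=g(x)-\tfrac14(x-x_{j-1})(x-x_j)
\]
be the line that meets $g$ at $x_{j-1}$ and $x_j$. These lines have three properties.
\begin{itemize}
\item $\ell_j\le1/2$ on $[0,1]$, because $\ell_j$ interpolates $g$ on $[x_{j-1},x_j]$ and lies below $g$ elsewhere.
\item $\ell_j(x_i)\le g(x_i)$ for all $i$, with equality for $j\in\{i,i+1\}$.
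\item No point lies on three lines, because $\ell_j(x)$ is a polynomial of degree two in $j$.
\end{itemize}
There are six \emph{base} receivers, who adopt if $y\le1$. For each $j$, there is a \emph{lower} receiver who
adopts if $y\le\ell_j(x)$ and an \emph{upper} receiver who adopts if $y\ge\ell_j(x)$. In total,
$n=6+2(m+2)=8k+10$.

\paragraph{Public schemes.}
At a common posterior, the number of adopters exceeds $m+2$ by at most $8$ if $y\le1/2$, by at most $6$ if
$1/2<y\le1$, and not at all otherwise. If a signal has joint probability $w>0$ with the good states, its total
probability is $w(1+y)$. Its contribution to the expected excess is thus at most $12w$. Hence
$\Pub\le(m+2)+4$.

\paragraph{A robust scheme.}
Upper receivers are always told to adopt. The scheme has three kinds of outcomes.
\begin{itemize}
\item For each $0\le i\le m$, outcome $i$ has joint probability $\frac1{3(m+1)}$ with the good states and induces the
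posterior $(x_i,g(x_i))$. It also recommends adoption to the base receivers and to lower receivers $i$ and $i+1$.
\item Outcome $\star$ has probability $1/12$ and occurs only in the bad state. It also recommends adoption to the
base receivers.
\item The rest of the bad state recommends adoption to nobody else.
\end{itemize}
This is consistent with the prior, because the $x_i$ average to $1/2$ and the first two kinds use bad-state mass at
most $1/6+1/12$.

A lower or upper receiver is told to adopt only in outcomes whose posterior he accepts, so he obeys under any leaks.
Consider a base receiver who is told to adopt. If he sees a one from a lower receiver, then $\star$ is excluded and
$y\le1/2$. Otherwise, his $k$ leaks exclude at most $2k$ of the $4k+1$ numbered outcomes. What remains has good-state
mass $w\ge1/6$ and bad-state mass at most $w/2+1/12\le w$, so he adopts. Negative recommendations are obeyed as well.
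For a base receiver, they reveal the bad state. For lower receiver $j$, every outcome has $y\ge\ell_j(x)$, and the
inequality is strict in $\star$.

The expected number of positive recommendations is at least
\[
(m+2)+8\cdot\frac13\Bigl(1+\frac7{16}\Bigr)+\frac6{12}=(m+2)+4+\frac13,
\]
which completes the proof. \qed

\end{document}
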